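# RELAY: Trajectory Meetings and the Value of Multi-Step Data in Tabular Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-step off-policy methods must decide how far to follow a logged trajectory. We study what long trajectories are worth statistically. The setting is a finite-horizon tabular MDP with known behavior and target policies, total reward at most one, $S$ states spread over $H$ layers, state concentrability $C$, and per-step $\chi^2$ policy divergence at most $\Delta$.

We propose **RELAY**, which switches between logged trajectories where they meet and stops when meetings become too scarce. From $n$ episodes its expected error is $O\big(\varepsilon+b/\log(2+b/\varepsilon)\big)$, where $\varepsilon^2=C(1+H\Delta)/n$ and $b=CS\Delta/n$. This rate, capped at one, is minimax optimal up to universal constants when $C\ge14$, $S\ge4H$ and $H\min(1,\Delta)\gtrsim\log n$. In that regime a small fixed accuracy takes $\Theta(CS\Delta/\log(S/H))$ episodes.

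For independent $K$-step segments, the critical length is $1/\Delta$ up to a logarithmic factor. The lower bound here also needs $H\gtrsim K\log n$ and $S\gtrsim H\log n$. Under analogous conditions we determine the discounted minimax rate up to logarithmic factors.

## 1 Introduction

Following a logged trajectory for many steps carries reward information a long way, but it also accumulates importance weights. Trace methods manage this conflict by cutting the trajectory (Munos et al., 2016; Rowland et al., 2020). Han et al. (2026) propose MINT, which cuts when coupled behavior and target processes first meet. Their coupling requires the transition kernel, and their evaluation guarantees are a variance bound and sufficient contraction conditions. These leave open how much information meetings provide, and how long a useful trajectory must be.

On-policy evaluation needs no meetings, and its cost does not depend on the number of states. Tabular methods that avoid long importance products pool trajectories at common states, and their guarantees require more episodes than states even when the policies nearly agree (Xie et al., 2019; Yin and Wang, 2020). We ask what happens between these cases:

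> *How often must logged trajectories meet, and how long must they be, for off-policy evaluation to be possible?*

RELAY uses the observable meetings among behavior trajectories. A step at a state with divergence $\chi_s$ costs $\chi_s/k$ when $k$ logged continuations are available, and a binary indicator stops the computation when the total cost exceeds a budget.

**Contributions.** We provide:

1. a model-free estimator with a variance bound that needs no coverage assumption, and a version without tuning parameters (Section 3);
2. the minimax rate from whole episodes in the long-horizon regime, in which the cost of a large state space is proportional to the policy divergence (Theorem 4.1);
3. a separation between episodes and independent short segments (Theorem 4.3);
4. bounds for discounted MDPs that match up to logarithms for long effective horizons (Corollary 4.4).

## 2 Preliminaries

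We consider an MDP with disjoint finite layers $\mathcal S_1,\dots,\mathcal S_H$, a finite action set, and an initial law $\mathcal P_0$ on $\mathcal S_1$. A finitely supported kernel $\mathcal P(r,s'\mid s,a)$ leads to the next layer, or to termination after layer $H$. The behavior policy $\beta$ and target policy $\pi$ are known, with $\pi(\cdot\mid s)\ll\beta(\cdot\mid s)$. Rewards are nonnegative and sum to at most one on every path possible under $\beta$.

Write $V^\pi(s)$ for the target's expected remaining reward and $v^\pi=\mathbb E_{\mathcal P_0}V^\pi$. Let $d^\pi(s)$ and $d^\beta(s)$ be the probabilities of visiting $s$. Logarithms are natural, and $c,c'$ denote positive universal constants that may change between occurrences.

### 2.1 Policy Mismatch and the Curse of Horizon

Define
$$\rho(s,a)=\frac{\pi(a\mid s)}{\beta(a\mid s)},\qquad \chi_s=\operatorname{Var}_{a\sim\beta(\cdot\mid s)}\rho(s,a).$$
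The class $\mathcal M(S,H,C,\Delta)$ consists of the problems with at most $S$ states **in all layers together** that satisfy
$$d^\pi(s)\le C\,d^\beta(s),\qquad \chi_s\le\Delta\qquad\text{for all }s.$$
Within this class, the importance weight of an episode can have second moment $(1+\Delta)^H$.

### 2.2 Episodes and Segments

We compare two data sets, each containing $nH$ transitions.

- **Episodes.** We observe $n$ independent behavior episodes.
- **$K$-step segments.** An observed offset $U$ is uniform on $\{0,\dots,K-1\}$. The layers $t\ge2$ with $t\equiv U \pmod K$ are *cuts*. At each cut, the $n$ current episodes are replaced by $n$ fresh independent ones, observed from that layer onward. Every recorded transition includes its next state.

The case $K=1$ is the usual model of independent transitions.

Let $R_n$ and $R_{n,K}$ be the minimax values of $\mathbb E|\hat v-v^\pi|$ over $\mathcal M(S,H,C,\Delta)$ in the two models. Estimators receive both policies as input. Our rates are expressed through
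$$\varepsilon=\sqrt{\frac{C(1+H\Delta)}n},\qquad b=\frac{CS\Delta}n,\qquad \Phi(\varepsilon,b)=\min\Big\{1,\ \varepsilon+\frac b{\log(2+b/\varepsilon)}\Big\}.$$
The function $\Phi$ is nondecreasing in $b$. Changing its arguments by constant factors changes it by at most a constant factor.

## 3 The RELAY Estimator

This section allows slightly more general data. The logged paths are independent and follow $\beta$. Paths $1,\dots,m$ start from $\mathcal P_0$, while the others may have arbitrary initial laws. At each layer in a fixed, possibly empty, set of cuts, all paths are replaced by fresh independent ones.

**Definition 3.1 (RELAY).** Fix an integer $1\le m\le n$ and a budget $\ell>0$. Walker $j\le m$ starts at the initial state of path $j$, with weight $Z_j=1$, return $G_j=0$ and cost $\Gamma_j=0$. A walker is *active* if it has positive weight and has not been stopped.

Process the layers in order. At a state $s$ holding $N(s)$ logged paths and $A(s)\ge1$ active walkers, put $k=\lfloor N(s)/A(s)\rfloor$. Give these walkers disjoint blocks of $k$ paths, in index order. Each walker then does the following, with independent randomness.

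1. **Test.** If $k=0$ or $\Gamma_j+\chi_s/k>1+\ell$, stop and freeze all its variables. Otherwise add $\chi_s/k$ to $\Gamma_j$.
2. **Reweight.** Multiply $Z_j$ by the average $\bar\rho$ of the ratios $\rho_1,\dots,\rho_k$ of the current actions in its block.
3. **Move.** If $\bar\rho>0$, select transition $i$ with probability $\rho_i/(k\bar\rho)$. Add its reward to $G_j$ and move to its next state.
4. **Prune.** If $Z_j<1$, replace $Z_j$ by a Bernoulli variable with mean $Z_j$.

The outputs are the value estimate and the stopped weight,
$$\hat v=\frac1m\sum_jZ_jG_j\mathbf 1\{j\text{ not stopped}\},\qquad \hat D=\frac1m\sum_jZ_j\mathbf 1\{j\text{ stopped}\}.$$

Distinct walkers arrive along distinct logged transitions, so $k=0$ can occur only at a cut. A walker that meets no other path performs an ordinary importance-sampling step.

### 3.1 Variance and Truncation Error

**Lemma 3.2 (Error decomposition and variance).** For every problem, there is a random variable $\xi$ with the following properties.

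**(i) Decomposition.** $v^\pi+\xi-\hat D\le\hat v\le v^\pi+\xi$.

**(ii) Variance.** $\mathbb E\xi=0$ and $\mathbb E\xi^2\le e^{2+2\ell}/m$.

By Chebyshev's inequality, $[\hat v-z,\ \hat v+\hat D+z]$ with $z=e^{1+\ell}/\sqrt{\alpha m}$ contains $v^\pi$ with probability at least $1-\alpha$. Coverage is needed only to make $\hat D$ small.

**Proposition 3.3 (Stopped weight).** Let $\nu(s)$ be the expected number of paths with index greater than $m$ at $s$. Let $S_{\rm cut}$ be the number of states in cut layers. Suppose that

- $\chi_s\le\Delta$ for all $s$;
- $d^\pi(s)\le\kappa\nu(s)$ whenever $\chi_s>0$ or $s$ lies in a cut layer;
- $12\kappa m(1+H\Delta)\le1$.

Then
$$\mathbb E\hat D\le\kappa\Big(\frac{18}\ell\sum_s\chi_s+S_{\rm cut}\Big).$$

Under a walker's weighted law, it visits $s$ with probability at most $d^\pi(s)$ and finds on the order of $\nu(s)$ other paths there. Each state therefore contributes at most about $\kappa\chi_s$ to the excess cost, however rare it is. The proofs are in Appendices A.1 and A.2.

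### 3.2 Practical Implementation

One run takes $O(nH)$ operations once the paths are grouped by state and the $\chi_s$ are available. To avoid tuning, consider the powers of two $m\le n$ and the integers $\ell\ge1$ for which
$$\operatorname{pen}(m,\ell):=e^{1+2\ell}/\sqrt m\le1.$$
*Adaptive RELAY* selects the pair minimizing $\hat D+\operatorname{pen}$ and returns its estimate, clipped to $[0,1]$. It returns $1/2$ if there is no such pair. It needs no bound on $C$ or $S$ and no mixing-time estimate.

## 4 Theoretical Analysis

**Theorem 4.1 (Minimax rate from episodes).**

**(i) Upper bound.** For all parameters, $R_n\le c\,\Phi(\varepsilon,b)$. On every problem in the class, adaptive RELAY has error at most $c\,\Phi(\varepsilon,b)$ with probability at least $0.9$.

**(ii) Lower bound.** Suppose
$$C\ge14,\qquad S\ge4H,\qquad H\min(1,\Delta)\ge100\log(2n).\tag{1}$$
Then every estimator has error at least $c'\Phi(\varepsilon,b)$ with probability at least $1/4$ on some problem in the class with three actions. Hence $R_n\asymp\Phi(\varepsilon,b)$.

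Some horizon condition is needed in (ii). For example, when $H\Delta\le1$, importance sampling has error $O(n^{-1/2})$ for every $S$.

**Corollary 4.2 (Sample complexity).** Suppose $C\ge14$, $S\ge4H$, $H\Delta\ge1$ and $H\min(1,\Delta)\ge100\log(2CS\Delta)$. For every fixed $\delta$ below a universal constant, the number of episodes needed for expected error $\delta$ is
$$\Theta_\delta\!\left(\frac{CS\Delta}{\log(S/H)}\right).$$

The factor $\Delta$ is lost when the trajectories are short.

**Theorem 4.3 (Segment length).** For all parameters,
$$R_{n,K}\le c\Big(\Phi(\varepsilon,b)+\frac{CS}{nK}\Big).$$
If (1) holds, $H\ge100K\log(2n)$ and $S\ge100H\log(2n)$, then
$$R_{n,K}\ge c'\,\Phi\Big(\varepsilon,\frac{CS}{nK}\Big).$$

Segments of length $K\ge\log(2+b/\varepsilon)/\Delta$ therefore attain the episode rate. For $K<1/\Delta$, the lower bound replaces $b$ by $b/(K\Delta)$.

As an example, take $S=H^2$, $\Delta=H^{-1/2}$ and $C=14$, with $H$ large. A small fixed accuracy takes $\Theta(H^{3/2}/\log H)$ episodes, but $\Omega(H^2/\log H)$ independent transitions per layer. This separation concerns how the data are sampled. It does not restrict an algorithm that applies one-step updates to stored whole episodes.

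We finally consider a stationary MDP with at most $S$ states, rewards in $[0,1]$ and discount $\gamma$. The estimand is $(1-\gamma)\mathbb E_\pi\sum_{t\ge0}\gamma^tr_t$. Assume $\chi_s\le\Delta$ and $d^\pi\le Cd^\beta$, where $d^\pi,d^\beta$ now denote normalized discounted occupancies. Let $R_n^\gamma$ be the minimax risk from $n$ independent behavior trajectories of unlimited length.

**Corollary 4.4 (Discounted MDPs).** Put $\varepsilon_\gamma^2=C\big(1+\Delta/(1-\gamma)\big)/n$. Then
$$R_n^\gamma\le c\,(\varepsilon_\gamma+S\varepsilon_\gamma^2)\log(2n),$$
and expected error $\delta$ is attainable with $O_\delta\big(C(1+\frac{\Delta}{1-\gamma})\,S/\log(2S)\big)$ trajectories.

If $C\ge14$ and both $S$ and $\min(1,\Delta)/(1-\gamma)$ are at least $500\log(2n)$, then
$$R_n^\gamma\ge c'\min\Big\{1,\ \varepsilon_\gamma+\frac{S\varepsilon_\gamma^2}{\log^2(2n)}\Big\}.$$

The proofs are in Appendices A.3–A.5.

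## 5 Related Work

The closest guarantees are those for marginalized importance sampling. Xie et al. (2019) obtain error polynomial in the horizon, and Yin and Wang (2020) attain the Cramér–Rao bound of Jiang and Li (2016) asymptotically. Both main theorems require
$$n>\frac{4H\tau_a\tau_s}{\min_s\max\{d^\pi(s),d^\beta(s)\}},$$
where $\tau_a$ and $\tau_s$ are the largest action and state ratios. This forces $n>2S\tau_a\tau_s$, however close the policies are. Theorem 4.1 covers smaller samples and identifies the dependence on policy divergence. It does not claim the efficient leading constant.

Li and Jiang (2026) study recursive reweighting with function classes. Ma et al. (2022) determine the minimax risk for bandits with known behavior at every sample size. Logarithmic savings in sample size are familiar from estimating unseen mass (Valiant and Valiant, 2011). Here the saving comes from truncating nonnegative weights.

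Several ingredients of our proofs are established ideas:

- Selection among $k$ continuations is due to Rosenbluth and Rosenbluth (1955), and pruning such walkers appears in Grassberger (1997).
- Our weighted expectations are a form of size biasing (Lyons et al., 1995).
- Fonteneau et al. (2010) and Mandel et al. (2016) assemble artificial trajectories from logged transitions. Cheikhi and Russo (2023) relate the on-policy benefits of TD learning to trajectory crossings.
- The adaptive rule is in the spirit of the estimator selection of Su et al. (2020).
- The lower bound uses the percolation argument for sign synchronization (Abbe and Boix-Adserà, 2020; Polyanskiy and Wu, 2020). Hidden or randomly labelled states appear in the lower bounds of Foster et al. (2022), Hu and Wager (2023), and Jia et al. (2024).

## 6 Conclusion

Meetings among logged trajectories, combined with a binary stopping rule, attain the minimax rate of tabular off-policy evaluation under condition (1). The cost of a large state space scales with the policy divergence, and realizing this saving takes trajectories of length about $1/\Delta$. Logarithmic gaps remain for segments and for discounted MDPs. We have not treated unknown behavior policies or function approximation.

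## Appendix A: Proofs

### A.1 Proof of the Variance Lemma (Lemma 3.2)

**Filtration and one-step identity.** Let $\mathcal F_t$ contain all data and algorithmic randomness before layer $t$, together with the current states $s_t^i$ of the logged paths. Let $X_j$ denote the position of walker $j$. The blocks and stopping decisions at layer $t$ are $\mathcal F_t$-measurable. Given $\mathcal F_t$, the logged transitions are independent. Since the blocks are disjoint, the walkers' updates are conditionally independent.

Consider a walker at $s$ that passes the test. Write $y_1,\dots,y_k$ for its block's transitions, $I$ for the selected index, and $Z,Z'$ for its weight before and after the step. For nonnegative $f,g$,
$$\mathbb E\Big[Z'f(y_I)\prod_{i\ne I}g(y_i)\,\Big|\,\mathcal F_t\Big]=Z\;\mathbb E_\pi[f\mid s]\;\big(\mathbb E_\beta[g\mid s]\big)^{k-1},\tag{2}$$
where the integrand is zero if $\bar\rho=0$. Indeed, pruning preserves the conditional mean of the weight, and $\bar\rho$ times the probability of selecting $i$ is $\rho_i/k$. Summing over $i$ and using independence gives (2).

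**Martingale property.** Set $V^\pi=0$ at termination. By (2), both $Z_j$ and
$$M_j=Z_j\big(G_j+V^\pi(X_j)\big)$$
are martingales, frozen after stopping. The initial values of the $M_j$ are independent with mean $v^\pi$. Their increments are conditionally independent, so their final values are uncorrelated.

A walker's path is possible under $\beta$, so $0\le M_j\le Z_j$. Taking $\xi=m^{-1}\sum_jM_j-v^\pi$ at the final time gives (i), together with $\mathbb E\xi=0$ and $\mathbb E\xi^2\le\max_j\mathbb EZ_j^2/m$.

**Second moment.** Let $\psi(z)=z+(z-1)_+^2$. This function is linear on $[0,1]$, so pruning preserves its mean. Its derivative is $2$-Lipschitz, and $z^2\le\frac43\psi(z)$ for $z\ge0$. Since $\bar\rho$ has conditional mean $1$ and variance $\chi_s/k$,
$$\mathbb E[\psi(Z')\mid\mathcal F_t]\le\psi(Z)+\frac{Z^2\chi_s}k\le\psi(Z)\,e^{4\chi_s/(3k)}.$$
Thus $\psi(Z_j)e^{-4\Gamma_j/3}$ is a supermartingale starting at $1$. Because $\Gamma_j\le1+\ell$,
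$$\mathbb EZ_j^2\le\tfrac43e^{4(1+\ell)/3}\le e^{2+2\ell}.\qquad\square$$

### A.2 Proof of Proposition 3.3

Fix a walker $j$ and a state $s\in\mathcal S_t$. Abbreviate $d=d^\pi(s)$, $\nu=\nu(s)$, $A=A(s)$ and $N=N(s)$. Using the variables at the start of layer $t$, define
$$\mathbb E_s[F]=\mathbb E\big[Z_j\mathbf 1\{j\text{ is active at }s\}F\big].$$

**Lemma A.1 (Crowding and meetings).**
$$\mathbb E_s[2^A]\le2d\,e^{md},\qquad \mathbb E_s[2^{-N}]\le d\,e^{-\nu/2}.$$

*Proof.* Let $h(x)$ be the probability of reaching $s$ from $x$ under $\pi$. At layers $u\le t$, put
$$Y_u^j=Z_jh(X_j)\mathbf 1\{j\text{ active}\}.$$
By (2), these are nonnegative supermartingales with conditionally independent updates. Hence $Y_u^j\prod_{j'\ne j}(1+Y_u^{j'})$ is a supermartingale with initial mean $d(1+d)^{m-1}$. Active walkers have weight at least one, so at layer $t$ this process is at least $Y_t^j2^{A-1}$. This proves the first bound.

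For the second, let $g(x)=1-\frac12\Pr_\beta(\text{reach }s\mid x)$. This function takes values in $[\frac12,1]$ and is harmonic under $\beta$. Let $t_0$ be the last cut at or before $t$, or $1$ if there is none. For $t_0\le u\le t$ put
$$\Psi_u=\frac{Y_u^j}{g(X_j)}\prod_ig(s_u^i).$$
Division by $g(X_j)$ removes the factor of the selected transition. Identity (2) therefore shows that $\Psi$ is a supermartingale. Its final value is $\Psi_t=2Y_t^j2^{-N}$.

At $t_0$ we have $\Psi_{t_0}\le2Y_{t_0}^j\prod_{i>m}g(s_{t_0}^i)$, and the factors on the right are independent. Their product has mean at most
$$2d\prod_{i>m}\Big(1-\tfrac12\Pr(s_t^i=s)\Big)\le2d\,e^{-\nu/2}.\qquad\square$$

States with $d=0$ contribute nothing. Put $\eta=1/(1+H\Delta)$. At every other state that has $\chi_s>0$ or lies in a cut, the hypotheses give $d/\nu\le\kappa$ and $md\le\eta\nu/12$.

**Excess cost at one state.** Suppose $k\ge1$ and $N\ge\nu/4$. Then $1/k\le2A/N\le8A/\nu$. Using $z_+\le2^z$,
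$$(1/k-\eta)_+\le\frac8\nu\,2^{A-\eta\nu/8}.$$
Since $(\log2)/8>1/12$, Lemma A.1 bounds the $\mathbb E_s$-mean of the right side by $16d/\nu$. For the remaining event,
$$\mathbb E_s[\mathbf 1\{N<\nu/4\}]\le d\,2^{\nu/4}e^{-\nu/2}\le2d/\nu.$$
Together these give
$$\mathbb E_s\big[(1/k-\eta)_+\mathbf 1\{k\ge1\}\big]\le18\kappa.\tag{3}$$

**Stops caused by the budget.** Let $\Lambda_j$ be the sum of $\chi_s(1/k-\eta)_+$ over the layers at whose start $j$ is active and $k\ge1$. Since $H\Delta\eta\le1$, a budget stop implies $\Lambda_j>\ell$. Each summand is known at the start of its layer, and $Z_j$ is a martingale. By (3), the final weight satisfies
$$\mathbb E[Z_j\mathbf 1\{\text{budget stop}\}]\le\frac{\mathbb E[Z_j\Lambda_j]}\ell\le\frac{18\kappa}\ell\sum_s\chi_s.$$

**Stops caused by a cut.** At a cut, $N$ is independent of the walkers and $\mathbb E2^{-N}\le e^{-\nu/2}$. Hence
$$\mathbb E_s[\mathbf 1\{N<A\}]\le\mathbb E_s[2^{A-1-N}]\le d\,e^{-5\nu/12}\le d/\nu\le\kappa.$$
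Summing over cut states and averaging over walkers completes the proof. $\square$

### A.3 Upper Bounds in Theorems 4.1 and 4.3

Clip all estimates to $[0,1]$. Take $m=\lfloor1/(24\varepsilon^2)\rfloor$. If $m=0$, then $\Phi$ is bounded below by a constant and there is nothing to prove.

Otherwise $m^{-1/2}\le7\varepsilon$ and $\nu(s)\ge nd^\beta(s)/2$. Proposition 3.3 applies with $\kappa=2C/n$. Together with Lemma 3.2 it gives
$$\mathbb E|\hat v-v^\pi|\le7e^{1+\ell}\varepsilon+\frac{36b}\ell+\frac{2C}n\,\mathbb ES_{\rm cut}.$$
For episodes $S_{\rm cut}=0$. For segments, averaging over the offset gives $\mathbb ES_{\rm cut}\le S/K$.

Put $y=b/\varepsilon$ and $\ell=\lceil\frac14\log(2+y)\rceil$. Then
$$e^{2\ell}\le e^2\sqrt{2+y}\le c\Big(1+\frac y{\log(2+y)}\Big),\tag{4}$$
which proves both bounds on the expected error.

**Adaptation.** Round the above $m$ down to a power of two, keeping $\ell$. By (4) and Proposition 3.3, this pair has
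$$r:=\mathbb E\hat D+\operatorname{pen}\le c\Big(\varepsilon+\frac b{\log(2+y)}\Big).$$
The claim is trivial if $r>1$, so assume $r\le1$. The pair then belongs to the grid. By Markov's inequality, with probability at least $0.95$ the selected pair satisfies $\hat D+\operatorname{pen}\le20r$.

Every pair has $\mathbb E\xi^2\le e^{-2\ell}\operatorname{pen}^2$. For fixed $\ell$, the squared penalties form a geometric sequence with ratio $1/2$. Therefore
$$\sum_{\operatorname{pen}\le20r}\Pr(|\xi|>60r)\le\frac{2(20r)^2}{(60r)^2}\sum_{\ell\ge1}e^{-2\ell}<0.05.$$
With probability at least $0.9$, the selected estimate has error at most $\hat D+|\xi|\le80r$. $\square$

### A.4 Lower Bounds in Theorems 4.1 and 4.3

We send a hidden bit through a corridor whose states are randomly relabelled. The data reveal the bit only if observed transitions connect the entrance to the reward.

One construction serves both data models, with the following parameters.

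| Data | Stage length $\tau$ | Reset probability $\vartheta$ | $\Delta_*$ |
|---|---|---|---|
| Episodes | $\lceil1/\Delta\rceil$ | $\Delta/(1+\Delta)$ | $\Delta$ |
| Segments | $K$ | $0$ | $1/K$ |

Let $p=(1-\vartheta)^\tau$. In both cases $p\tau\le1/\Delta_*$ and $(1-\vartheta)^{-(\tau-1)}\le e$. For episodes, $p\le1/2$. Set
$$\lambda=\min(C/14,n),\qquad T_0=\lfloor H/4\rfloor,\qquad J=\lfloor H/(4\tau)\rfloor,\qquad T=J\tau.$$
The hypotheses give $H\ge50\tau\log(2n)$. They also give $T_0,T\in[H/8,H/4]$, $T\Delta\ge1$ and $\lambda^{1/T_0}\le1+\Delta$.

We will later choose $\delta\in(0,1/8]$ and positive integers $L,W$ with $L\tau\le H/2$. Put $u=\delta/T$ and $u'=u^2/\Delta\le u/8$.

**Construction.** The unknown parameters are a bit $\theta\in\{\pm1\}$ and a sign $\sigma_c\in\{\pm1\}$ for each *cell* $c$. There are $J$ corridors. Each has $L$ stages, and each stage has $W$ cells.

An episode starts with equal probability on a *main line* or a *sink line*. Each line has one state per layer, and the sink line is never left. Unless stated otherwise, rewards are zero and the two policies agree.

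1. **Thinning.** In the first $T_0$ layers, action $0$ stays on the main line and action $1$ moves to the sink. Here $\pi(0)=1$ and $\beta(0)=\lambda^{-1/T_0}$.

2. **Entry.** The next $T$ layers form $J$ groups of $\tau$ layers. On the main line, the actions $(0,+,-)$ have probabilities $(1-u,u,0)$ under $\pi$ and $(1-2u',u',u')$ under $\beta$.
   - In group $j$, action $\pm$ enters corridor $j$ with *true sign* $\pm\theta$. We call such an entrant a *seed*.
   - Action $0$ enters corridor $j$ with probability $u$, with a uniform true sign. We call this entrant a *decoy*. Otherwise it stays on the main line.
   - Every entrant receives a uniform cell of stage $1$ and waits there until the group ends.

3. **Passage.** Each stage then lasts $\tau$ layers. Action $0$ preserves the cell and the sign. A reset action, with probability $\vartheta$ under $\beta$ and zero under $\pi$, leads to blank states for the rest of the stage. At the end of a stage before the last, the episode moves to a uniform cell of the next stage. It keeps its true sign if it was not reset, and receives a uniform sign otherwise.

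4. **Reward.** At the end of stage $L$, an episode that was not reset in that stage earns $1$ if its true sign is $+1$. All episodes in the corridor then move to the sink.

In cell $c$, the state records the layer, the cell, and the *displayed sign*, which is the true sign times $\sigma_c$. Each $(\theta,\sigma)$ thus defines an MDP, and all these MDPs have the same states and policies.

**Membership in the class.** The total reward is at most one. The number of states is at most
$$2H+2TW+LT(2W+1)\le4HLW.\tag{5}$$

The divergence is $\lambda^{1/T_0}-1\le\Delta$ during thinning and $\vartheta/(1-\vartheta)\le\Delta$ during passage. During entry it is
$$\frac{u^2}{u'}+\frac{(1-u)^2}{1-2u'}-1\le\Delta.$$

The ratio $d^\pi/d^\beta$ is at most $2$ on the sink line and at most $\lambda$ on the main line. Blank states have no target mass. At an entry state $s$, the target inflow to the corridor is at most $2u\lambda d^\beta(s)$, and the behavior inflow of decoys is at least $\frac78ud^\beta(s)$.

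Cells are uniform under both policies. Decoys have uniform signs while waiting and at the start of every stage. At those layers the ratio is therefore at most $2\cdot2\lambda\cdot\frac87\le5\lambda$. Resets increase it by a factor of at most $e$ within a stage, and $5e\lambda\le C$.

**Separation of values.** The value does not depend on $\sigma$. Changing $\theta$ changes it by the target probability of becoming a seed,
$$\frac12\sum_{i=0}^{T-1}u(1-u)^{2i}\ge\frac\delta4.\tag{6}$$

**Reduction to connectivity.** Give the $\sigma_c$ independent uniform priors. Let $\mathbb P_+$ and $\mathbb P_-$ be the resulting laws of the data for $\theta=\pm1$. The *skeleton* is the data with displayed signs and rewards erased. Its law does not depend on $(\theta,\sigma)$.

From the skeleton, form a graph on the cells and two extra vertices $\circ,\bullet$:

- an observed seed entry joins $\circ$ to its cell;
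- an observed move between stages without a reset joins the two cells;
- an observed exit without a reset joins its cell to $\bullet$.

Put $\sigma_\circ=\theta$ and $\sigma_\bullet=1$. Given the skeleton, the law of the displayed signs and rewards depends on the parameters only through the products $\sigma_a\sigma_{a'}$ along edges. All other new signs are uniform. This includes the initial sign of a segment that starts inside a corridor, because under $\beta$ the two kinds of seed are equally likely.

If $\circ$ and $\bullet$ are disconnected, flip every sign in the component of $\circ$. This changes $\theta$ but preserves the edge products and the prior on the cells. Consequently,
$$\operatorname{TV}(\mathbb P_+,\mathbb P_-)\le\Pr(\circ\leftrightarrow\bullet).\tag{7}$$
If the right side is at most $1/2$, then (6) and the two-point testing bound show that every estimator has error at least $\delta/8$ with probability at least $1/4$ for some $(\theta,\sigma)$.

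**Counting paths.** Define
$$\varepsilon_*^2=\frac{\lambda T\Delta}n,\qquad x=\frac\delta{\varepsilon_*},\qquad M=\frac{n\delta}{\lambda T\Delta_*}.$$
During entry the main line has behavior mass at most $1/(2\lambda)$. The expected number of observed seed entries is therefore at most $nTu'/\lambda=x^2$. In particular, $\Pr(\circ\leftrightarrow\bullet)\le x^2$.

The probability of entering any given corridor is at most $q:=\tau u/\lambda$, and $pnq\le M$. We claim that if $W\ge12M$, and for episodes also $L\le M$, then
$$\Pr(\circ\leftrightarrow\bullet)\le x^2(3/4)^{L-1}.\tag{8}$$
A simple path from $\circ$ to $\bullet$ begins with $L$ distinct cells of one corridor. Their stages satisfy $k_1=1$ and $|k_{r+1}-k_r|=1$. We bound the expected number of such beginnings.

*Episodes.* For each episode, presample independently its entry outcome, a uniform cell index in each stage, and a Bernoulli($p$) indicator of no reset in each stage. Let episode $i_0$ supply the seed edge. For $1\le r<L$, let episode $i_r$ supply the edge from the $r$th cell to the next.

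The $r$th cell is occupied by the episode–stage pair $(i_{r-1},k_r)$ and, if $r<L$, by $(i_r,k_r)$. Since the cells are distinct, pairs belonging to different $r$ are distinct, and so are the no-reset indicators used. We count only index sequences with this property. Given the entry outcomes, each edge then contributes a factor $p$, and each change of episode contributes a further factor $1/W$.

If $i_r=i_{r-1}$, distinctness forces the direction of the step. Otherwise there are at most two directions. The new index is either one of at most $L$ episodes already used, or one of at most $n$ unused episodes, each entering this corridor with probability at most $q$. Each step therefore multiplies the expected count by at most
$$p+\frac{2p(L+nq)}W\le\frac12+\frac{L+2M}W\le\frac34.$$

*Segments.* Within a corridor, successive stage boundaries are $K$ layers apart, and every entry is at least $K$ layers before the first boundary. Distinct edges of the path therefore come from distinct, independent segments. Each step multiplies the expected count by at most $2nq/W\le1/6$. This proves (8).

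**Choice of parameters.** First take $L=W=1$ and $\delta=\min(1,\varepsilon_*)/8$. By (5) there are at most $S$ states, and $x^2\le1/2$. This gives the lower bound $c\min(1,\varepsilon_*)$.

Next put
$$b_*=\frac{\lambda S\Delta_*}n,\qquad y=\frac{b_*}{\varepsilon_*},\qquad \delta=10^{-4}\min\Big\{1,\frac{b_*}{\log(2+y)}\Big\}.$$
If $x<1$, the first lower bound is already of order at least $\delta$. Otherwise take
$$L=1+\lceil7\log(2x)\rceil,\qquad W=\lceil12M\rceil.$$
Then $x^2(3/4)^{L-1}\le1/2$ and $L\le10\log(2x)$. We check the remaining constraints.

- Since $x\le\sqrt n$, we have $L\le10\log(2n)$, and so $L\tau\le H/2$.
- Since $2x\le2+y$ and $M=\delta S/(Tb_*)$,
$$HLM\le\frac{80\,\delta S\log(2+y)}{b_*}\le0.008\,S.$$
- For episodes, $M=x^2/\delta\ge L$. Hence $4HLW\le52HLM\le S$.
- For segments, $4HLW\le48HLM+40H\log(2n)\le S$.

Thus (7) and (8) give the lower bound $\delta/8$. The better of the two choices gives $c\,\Phi(\varepsilon_*,b_*)$.

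If $\lambda=C/14$, then $\varepsilon_*\asymp\varepsilon$ and $b_*\asymp CS\Delta_*/n$. If $\lambda=n$, then $\varepsilon_*\ge1$ and the lower bound is a constant. Both theorems follow. $\square$

### A.5 Proofs of the Corollaries

We use one elementary fact. For $w\ge1$ and $z^2\le a\log(2w)/w$,
$$\Phi(z,wz^2)\to0\quad\text{as }a\to0,\text{ uniformly in }w.\tag{9}$$
By monotonicity it suffices to consider equality. Then $z\le\sqrt a$, and the second term of $\Phi$ is
$$\frac{a\log(2w)}{\log\big(2+\sqrt{aw\log(2w)}\big)}.$$
This is $O(a)$ when $w\ge a^{-2}$ and $O(a\log(1/a))$ otherwise.

**Proof of Corollary 4.2.** Let $w=S/H$. We have $b\le w\varepsilon^2$ and $\varepsilon^2\le2CH\Delta/n$, so (9) gives the upper bound.

For the lower bound take $n=\lfloor CS\Delta/\log w\rfloor$. Condition (1) holds, $\log w\le b\le2\log w$, and $b/\varepsilon\le\sqrt{bw}\le w$. Hence $\Phi(\varepsilon,b)\ge1/2$. The minimax risk is nonincreasing in $n$, so no smaller sample suffices. $\square$

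**Proof of Corollary 4.4, upper bounds.** We may assume $n\ge4$. Fix an integer $T\ge1/(1-\gamma)$ and unroll the MDP into $2T$ layers. After each transition, toss an independent coin. With probability $1-\gamma$, pay that transition's reward and move to a finished line. Otherwise pay nothing and continue. Add countdown states that delay the start. The added states have $\chi_s=0$.

Let the target process start at a uniform layer in $\{1,\dots,T\}$. Its value is within $\gamma^T$ of the estimand. Put $n'=\lfloor n/4\rfloor$ and use three disjoint groups of trajectories:

- $m$ trajectories have the target's starting law and launch the walkers;
- $n'$ trajectories start at independent uniform layers in $\{1,\dots,2T\}$;
- $n'$ trajectories start at layer $1$ after discarding their first $i$ steps, where $i$ is drawn independently with probability $(1-\gamma)\gamma^i$.

Write $P_i^\beta(s)$ for the probability of being at $s$ after $i$ steps. At the unrolled state $(t,s)$,
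$$\nu(t,s)=\frac{n'}{2T}\sum_{i\le t-1}\gamma^iP_i^\beta(s)+n'(1-\gamma)\sum_{i\ge t-1}\gamma^iP_i^\beta(s)\ge\frac{n'd^\beta(s)}{2T(1-\gamma)}.$$
The target probability of $(t,s)$ is at most $d^\pi(s)/(T(1-\gamma))$. Proposition 3.3 therefore applies with $\kappa=2C/n'$ and $m=\lfloor1/(12\kappa(1+2T\Delta))\rfloor\le n/2$. The divergences sum to at most $2TS\Delta$. The argument of Appendix A.3 gives
$$R_n^\gamma\le\gamma^T+c\,\Phi(z,Sz^2),\qquad z^2=\frac{C(1+T\Delta)}n.$$
Taking $T=\lceil\log(2n)/(1-\gamma)\rceil$ proves the risk bound. Taking $T=\lceil\log(3/\delta)/(1-\gamma)\rceil$ and using (9) proves the sample bound.

**Proof of Corollary 4.4, lower bound.** Put
$$H'=\lceil100\log(2n)\rceil,\qquad \zeta=2H'(1-\gamma),\qquad \Delta'=\Delta/\zeta.$$
The hypotheses give $\zeta\le1$, $\Delta'\ge1$ and $S-2\ge4H'$. Take the episode family of Appendix A.4 for the parameters $(S-2,H',C,\Delta')$, and modify it as follows.

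- Add absorbing states *win* and *lose*. Only *win* pays, at one unit per step.
- Redirect each formerly rewarded transition to *win*, and send the remaining terminations to *lose*.
- Start at *win* with probability $1/2$, and from the original initial law otherwise.
- At every original state, add a self-loop action with probability $1-\zeta$ under both policies. Multiply the other action probabilities by $\zeta$.

Each divergence is multiplied by $\zeta$, so it is at most $\Delta$. The holding times are independent of the underlying layered path and have the same law under both policies. The occupancy ratios at the original states are therefore unchanged, and those at *win* and *lose* are at most $2$.

The new data can be simulated from $n$ layered episodes without knowing $(\theta,\sigma)$, so the bound on total variation persists. A seed leaves its corridor after an expected time of at most $H'/\zeta$. Its expected discount factor is thus at least $1-(1-\gamma)H'/\zeta=1/2$, and the value gap is at least a quarter of the gap in (6).

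Since $H'\Delta'=\Delta/(2(1-\gamma))$, we obtain
$$R_n^\gamma\ge c\,\Phi\Big(\varepsilon_\gamma,\frac{S\varepsilon_\gamma^2}{\log(2n)}\Big).$$
If the second argument is at most $n$, the logarithm in $\Phi$ is $O(\log(2n))$, because $\varepsilon_\gamma\ge n^{-1/2}$. If it exceeds $n$, monotonicity shows that $\Phi$ is bounded below by a constant. The stated lower bound follows in both cases. $\square$
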